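# Bayesian Error-Bars for Belief Nets of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the CPtable rows of a belief net have independent Dirichlet posteriors, the response to a query is a random variable. Van Allen, Greiner and Hooper approximated its distribution by a normal one, on the basis of a limit theorem for a fixed net. We prove a finite-sample bound that holds for every net, every such posterior and every query. The total variation error is at most an absolute constant times $\varepsilon=s/(a\tau)$, where $s$ is the surprisal of the query, $a$ is the smallest Dirichlet count, and $\tau$ is the standard error of the log-odds. The number of nodes, the number of parameters and the tree width do not enter. The usual error-bars have coverage error $O(\varepsilon^2)$, and a correction that costs about as much as the query extends this accuracy to all credible sets. Both rates are optimal. A second theorem gives normality for sparse tables, where the smallest count need not grow. The main new tool is a hypercontractive inequality for belief nets.

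## 1 Introduction

A belief net learned from data answers a query $Q=Pr\{H=h\mid E=e\}$ with some uncertainty, because its parameters are uncertain. Van Allen, Greiner and Hooper [VGH01] proposed the error-bars $\hat q\pm z_{\delta/2}\sigma$, where $\hat q$ is the response at the posterior mean and $\sigma^2$ is the Delta-method variance. Their Theorem 1 states that $(Q-\hat q)/\sigma$ tends to a standard normal variable when the net and the posterior means are fixed and all Dirichlet counts tend to infinity. It gives no rate. Later refinements [VSGH08, HAGH09] also keep the net fixed. They therefore do not apply to a net with more parameters than training cases, where many small nonlinear effects might accumulate.

This paper shows that these effects are controlled by the query, whatever the size of the net. Let $a$ be the smallest count and let $\tau=\sigma/(\hat q(1-\hat q))$. Let $s$ be the negative log-probability of the less likely of the events $\{H=h,E=e\}$ and $\{H\ne h,E=e\}$. With $\varepsilon=s/(a\tau)$, we prove that the normal approximation has total variation error $O(\varepsilon)$ and that the error-bars have coverage error $O(\varepsilon^2)$. The constants are absolute, and neither rate can be improved.

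Three further results follow from the analysis. First, suppose there are $m$ training cases and every count is of order $m$. A query with one hypothesis variable and $k-1$ evidence variables then has coverage error $O(k^2/m)$, even if the net has exponentially many nodes. Validity can fail when $k$ is of order $\sqrt m$. Second, the limit theorem of [VGH01], read literally, needs a restriction on how unevenly the counts grow, and we find the sharp order of that restriction. Third, for queries on a bounded number of variables and counts with a common effective sample size $m$, the smallest count need not grow. It suffices that only $o(m)$ rows have small totals.

Section 2 sets up notation and proves the hypercontractive inequality. Section 3 proves the upper bounds and discusses computation. Section 4 constructs nets that attain the bounds. Section 5 compares the results with earlier work.

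## 2 Belief nets and Dirichlet calculus

The net has $n$ variables $X_v$, each with a finite domain of at least two values. The vector of parents of $X_v$ is $F_v$. A *row* is a pair $j=(v,f)$, where $f$ is a value of $F_v$. Under the posterior, the row vectors $\Theta_j=\langle\Theta_{jx}\rangle_x$ are independent and Dirichlet, with positive parameters $\alpha_{jx}$ that we call *counts*. Put
$$M_j=\sum_x\alpha_{jx},\qquad \mu_{jx}=\alpha_{jx}/M_j,\qquad \Delta=\Theta-\mu,\qquad a=\min_{j,x}\alpha_{jx}.$$

For a function $g$ of the network variables, let $P_\theta g=\sum_x g(x)\prod_v\theta_{(v,f_v)x_v}$. We also use this polynomial when $\theta$ has negative entries. The symbols $\Pr$, $\mathbb E$ and $\|\cdot\|_r$ refer to the posterior, and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute unless we say otherwise. Finally, $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $z_{\delta/2}=\Phi^{-1}(1-\delta/2)$.

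We use three known facts.

**(F1)** [RX16, Theorem 1] Let $\mathcal E$ be a conditional expectation on any probability space. For $1<p\le2$,
$$\|Y\|_p^2\ge\|\mathcal EY\|_p^2+(p-1)\|Y-\mathcal EY\|_p^2.$$
For $2<p<\infty$ the inequality is reversed.

**(F2)** [BGVV14, Theorem 2.4.6] A real random variable with a log-concave law satisfies $\|Y\|_r\le Cr\|Y\|_1$ for $r\ge1$. If $a\ge1$, each row has a log-concave density, so this applies to every affine function of one row.

**(F3)** (Stein's equation; see [CGS11].) Let $w$ be continuous with $|w(t)|\le1+|t|$. Then $\psi(t)=\varphi(t)^{-1}\int_{-\infty}^t(w-\mathbb Ew(N))\varphi$ is $C^1$ and solves
$$\psi'(t)-t\psi(t)=w(t)-\mathbb Ew(N).$$
The integral also equals $-\int_t^\infty$, so the usual normal tail bound gives $|\psi|\le C$ and $|\psi'(t)|\le C(1+|t|)$. If $|w|\le1$, it gives $|\psi'|\le C$.

**Forms:** Call a vector $\lambda$ *centered* for row $j$ if $\mu_j\cdot\lambda=0$. Products of vectors are taken entrywise. For centered $\lambda$, the Dirichlet moment formulas give
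$$\mathbb E(\lambda\cdot\Delta_j)^2=\frac{\mu_j\cdot\lambda^2}{M_j+1},\qquad \mathbb E(\lambda\cdot\Delta_j)^3=\frac{2\,\mu_j\cdot\lambda^3}{(M_j+1)(M_j+2)}.\tag{1}$$
Since $\mu_{jx}\ge a/M_j$, it follows that
$$\max_x\lambda_x^2\le M_j(M_j+1)\,\|\lambda\cdot\Delta_j\|^2/a.\tag{2}$$

A *form of degree $d$* is a linear combination of products $\Delta_{j_1x_1}\cdots\Delta_{j_dx_d}$ over distinct rows. Products over different sets of rows are orthogonal. Hence, writing $\nabla_j$ for the gradient in row $j$, a form $V$ of degree $d$ satisfies
$$\sum_j\nabla_jV\cdot\Delta_j=dV,\qquad \sum_j\|\nabla_jV\cdot\Delta_j\|^2=d\|V\|^2.\tag{3}$$
We write a linear form as $U=\sum_jU_j$, where $U_j=\lambda_j\cdot\Delta_j$ and $\lambda_j$ is centered. The expansion
$$P_{\mu+z\Delta}\,g=\sum_{d\ge0}z^d[g]_d$$
defines forms $[g]_d$ of degree $d$. The next inequality is the reason that $n$ is absent from our bounds.

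**Lemma 1** *For every belief net, every real function $g$ and every $0<\rho\le1$,*
$$\sum_{d\ge0}(2a\rho)^d\,\|[g]_d\|^2\le\big(P_\mu|g|^{1+\rho}\big)^{2/(1+\rho)}.$$

**Proof.** Let $p=1+\rho$ and $\tilde\Theta=\mu+\sqrt{2a\rho}\,\Delta$. By orthogonality, the left side equals $\mathbb E(P_{\tilde\Theta}g)^2$.

Consider first one row $j$ and any vector $y$. Put $\bar y=\mu_j\cdot y$ and $r_x=\mu_{jx}(y_x-\bar y)$. The $r_x$ sum to zero, so $\sum r_x^2\le\frac12(\sum|r_x|)^2$. By Equation 1 and (F1),
$$\mathbb E(\tilde\Theta_j\cdot y)^2=\bar y^2+\frac{2a\rho}{M_j+1}\sum_x\frac{r_x^2}{\mu_{jx}}\le\bar y^2+\rho\,\|y-\bar y\|_{L^1(\mu_j)}^2\le\|y\|_{L^p(\mu_j)}^2.$$

Now use induction on $n$. Choose a childless node $v$, let $x'$ denote the values of the other nodes, and put
$$\tilde g(x')=\sum_{x_v}\tilde\Theta_{(v,f_v)x_v}\,g(x',x_v).$$
Condition on the table of $v$ and apply the induction hypothesis to $\tilde g$. Then apply Minkowski's inequality, which is valid here because $p\le2$. This gives
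$$\mathbb E(P_{\tilde\Theta}g)^2\le\mathbb E\,\|\tilde g\|^2_{L^p(P_\mu)}\le\big\|(\mathbb E\tilde g^2)^{1/2}\big\|^2_{L^p(P_\mu)}\le\|g\|^2_{L^p(P_\mu)}.$$
The last step is the one-row bound, applied for each $x'$. □

**Integration by parts:** For $C^1$ functions of $\Theta$, define
$$\Gamma(V,W)=\sum_j\frac1{M_j}\Big\{\Theta_j\cdot(\nabla_jV\,\nabla_jW)-(\Theta_j\cdot\nabla_jV)(\Theta_j\cdot\nabla_jW)\Big\},$$
and let $\Gamma(V)=\Gamma(V,V)$. This bilinear expression obeys the chain rule, the product rule and the Cauchy–Schwarz inequality. For a form $V$ of degree $d$ and any $C^1$ function $W$,
$$d\,\mathbb E[VW]=\mathbb E\,\Gamma(V,W).\tag{4}$$
To verify this, take $V=\Delta_{jx}$ and $W=\prod_y\Theta_{jy}^{r_y}$. Equation 4 then reduces to the Dirichlet identity $(M_j+\sum_yr_y)\,\mathbb E[\Theta_{jx}W]=(\alpha_{jx}+r_x)\,\mathbb EW$. Polynomial approximation extends it to all $C^1$ functions of the row. The general case follows from Equation 3 by conditioning on the other rows.

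For linear forms $U,U'$ with centered coefficients $\lambda_j,\lambda'_j$, Equation 1 gives
$$\Gamma(U,U')=\mathbb E[UU']+\sum_j\frac{(\lambda_j\lambda_j')\cdot\Delta_j}{M_j}-\sum_j\frac{U_jU_j'-\mathbb E[U_jU_j']}{M_j}.\tag{5}$$
Write $\|W\|_{1,r}=\|W\|_r+\|\Gamma(W)^{1/2}\|_r$. By Hölder's inequality, $\|VW\|_{1,r}\le\|V\|_{1,2r}\|W\|_{1,2r}$.

**Lemma 2** *Suppose that $a\ge1$.*

*(i) Every form $V$ of degree $d\ge1$ satisfies $\|V\|_{1,16}\le C^d\|V\|$.*

*(ii) The two sums in Equation 5 have $L^2$ norms at most $Ca^{-1/2}\|U\|\|U'\|$ and $Ca^{-1}\|U\|\|U'\|$, respectively.*

**Proof.** (i) We first show that $\|V\|_{16}^2\le A^d\|V\|^2$ for all $d\geq 0$ and an absolute $A$, by induction on the number of rows. Write $V=V_0+\sum_{i\geq1}\xi_iV_i$. Here the $\xi_i$ are orthonormal linear forms in one row, while $V_0$ and the $V_i$ are forms of degrees $d$ and $d-1$ in the other rows. By (F1), and by (F2) applied conditionally on the other rows,
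$$\|V\|_{16}^2\le\|V_0\|_{16}^2+C\Big\|\sum_{i\geq1}V_i^2\Big\|_8\le\|V_0\|_{16}^2+C\sum_{i\geq1}\|V_i\|_{16}^2.$$
Since $\|V\|^2=\sum_{i\ge0}\|V_i\|^2$, the induction closes with $A=C$.

Next let $V_{jx}=\partial_{jx}V-\mu_j\cdot\nabla_jV$. This is a form of degree $d-1$ that does not involve row $j$, and $\Gamma(V)\le\sum_{j,x}\Theta_{jx}V_{jx}^2/M_j$. By (F2), $\|\Theta_{jx}\|_8\le C\mu_{jx}$. Therefore, using Equations 1 and 3,
$$\|\Gamma(V)\|_8\le C^d\sum_{j,x}\frac{\mu_{jx}\|V_{jx}\|^2}{M_j+1}=C^d\,d\,\|V\|^2.$$

(ii) By Equations 1 and 2, the $j$th term of the first sum has norm at most $\sqrt{2/a}\,\|U_j\|\|U'_j\|$. By (F2), the $j$th term of the second has norm at most $C\|U_j\|\|U_j'\|/a$. Sum over $j$ using Cauchy–Schwarz. □

## 3 Accuracy of Credible Intervals for Query Responses

Let $H$ and $E$ be disjoint sets of variables, with $H$ nonempty. Put $q(\theta)=P_\theta(H=h\mid E=e)$ and $Q=q(\Theta)$, and define
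$$\hat q=q(\mu),\qquad \sigma=\|\nabla q(\mu)\cdot\Delta\|,\qquad \tau=\frac{\sigma}{\hat q(1-\hat q)}.$$
Thus $\sigma^2$ is the variance in Equation 6 of [VGH01], and $\hat q$ is the center computed there. (That paper identifies $\hat q$ with $\mathbb EQ$, but the two can differ [HAGH09].) Let $A_1=\{H=h,E=e\}$ and $A_0=\{H\ne h,E=e\}$. The *surprisal* of the query is
$$s=\log\frac1{\min\{P_\mu(A_0),P_\mu(A_1)\}}\ \ge\ \log2.$$

Both $s$ and $1/\tau$ can be bounded using only the tables of the variables named in the query. Let $k=\#H+\#E$ and $\ell=\#H$. Let $\gamma$ be the smallest entry of $\mu$ in these $k$ tables, and let $b=\max_{v\in H}\sum_f(M_{(v,f)}+1)$.

**Lemma 3** *We have $s\le k\log(1/\gamma)$ and $\tau^2\ge\gamma/(\ell b)$. In particular, $\sigma>0$.*

**Proof.** Generating the variables in topological order shows that every assignment to the $k$ named variables has probability at least $\gamma^k$. This bounds $s$.

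The number $\tau^2$ is the variance of the linearization of $\log P_\Theta(A_1)-\log P_\Theta(A_0)$. Let $\tau_v^2$ be the contribution of table $v$. Fix $v\in H$. In each row $j$ of this table, put $r_{jh_v}=1$ and $r_{jx}=-\mu_{jh_v}/(1-\mu_{jh_v})$ for $x\ne h_v$. Then $r_j$ is centered and $\mu_j\cdot r_j^2\le1/\gamma$.

Move these rows in the directions $\mu_jr_j$. The derivative of $\log P_\theta(A)$ is the conditional mean of $r_{(v,F_v)X_v}$ given $A$. This equals 1 for $A_1$, and is at most $P_\mu(X_v=h_v\mid A_0)$ for $A_0$. So the derivative of the log-odds is at least $p_v=P_\mu(X_v\ne h_v\mid A_0)$. By Equation 1 and Cauchy–Schwarz, the same derivative is at most $\tau_v\sqrt{b/\gamma}$. Since $\sum_{v\in H}p_v\ge1$, we obtain $\tau^2\ge(\gamma/b)\sum_{v\in H}p_v^2\ge\gamma/(\ell b)$. □

Let $T=(Q-\hat q)/\sigma$, let $D=\nabla q(\mu)\cdot\Delta/\sigma$ be its linearization, and let $u=\mathbb E[D\Delta]$. Define the bias and skewness coefficients
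$$\beta=-\frac{d}{dt}\log P_{\mu+tu}(E=e)\Big|_{t=0},\qquad \kappa=\mathbb ED^3+\frac3\sigma\,\frac{d^2}{dt^2}q(\mu+tu)\Big|_{t=0}.$$

**Theorem 1** *There is an absolute constant $C$ with the following property. For every belief net, all positive counts and every query, put $\varepsilon=s/(a\tau)$. Then for every Borel set $B$ and every $\delta\in(0,1)$,*
$$\Big|\Pr\{T\in B\}-\int_B\varphi(t)\,dt\Big|\le C\varepsilon,\tag{6}$$
$$\Big|\Pr\{T\in B\}-\int_B\varphi(t)\Big\{1+\beta t+\frac\kappa6(t^3-3t)\Big\}dt\Big|\le C\varepsilon^2,\tag{7}$$
$$\big|\Pr\{|Q-\hat q|\le z_{\delta/2}\,\sigma\}-(1-\delta)\big|\le C\varepsilon^2.\tag{8}$$

**Proof.** *Step 1: the higher-order terms.* Let $Z^i=P_\Theta(A_i)/P_\mu(A_i)$ for $i=0,1$. Then $T=G/Z$, where
$$G=(Z^1-Z^0)/\tau,\qquad Z=\hat qZ^1+(1-\hat q)Z^0=P_\Theta(E=e)/P_\mu(E=e).$$
Decompose these by degree as $G=D+\sum_{d\ge2}G_d$ and $Z=1+\sum_{d\ge1}Z_d$.

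Apply Lemma 1 with $g=1_{A_i}/P_\mu(A_i)$ and $\rho=1/(2s)\le1$. Its right side is at most $\exp(2\rho s)<3$. Hence the degree-$d$ part of $Z^i$ has norm at most $\sqrt3\,(s/a)^{d/2}$. Since $\|D\|=1$, the case $d=1$ gives
$$\tau\le2\sqrt{3s/a},\qquad\text{or equivalently}\qquad\sqrt{s/a}\le2\sqrt3\,\varepsilon.\tag{9}$$
With $\eta=6\varepsilon$, we conclude that
$$\|D\|=1,\qquad\|G_d\|\le\eta^{d-1},\qquad\|Z_d\|\le\eta^d,\qquad a^{-1/2}\le\eta.\tag{10}$$
The remaining steps use only the independence of the Dirichlet rows, the representation $T=G/Z$, and Equation 10.

*Step 2: the coefficients.* For a form $V$, let $V(u)$ be its value at $\Delta=u$. If $V$ is linear, then $V(u)=\mathbb E[DV]$. Introduce the linear form $K=\sum_ju_j\cdot\nabla_jG_2$. Its $j$th summand is the conditional mean of $D_j\,(\nabla_jG_2\cdot\Delta_j)$ given the other rows. Equation 3 and Cauchy–Schwarz therefore give $\|K\|\le\sqrt2\,\eta$. Also $\mathbb E[DK]=2G_2(u)$.

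Since $G(tu)/Z(tu)=t+t^2\{G_2(u)-Z_1(u)\}+\cdots$, we have
$$\beta=-\mathbb E[DZ_1],\qquad\kappa=\mathbb ED^3+3\,\mathbb E[DK]+6\beta.\tag{11}$$
Equations 1 and 2 give $|\mathbb ED^3|\le2a^{-1/2}\sum_j\|D_j\|^3\le2a^{-1/2}$. Thus $|\beta|+|\kappa|\le C\eta$, and Equation 7 implies Equation 6. It also implies Equation 8, because the correction term is odd. Equation 7 is trivial when $\eta$ is bounded away from zero. We therefore assume that $\eta$ is below a small absolute constant. In particular, $a\ge1$.

*Step 3: a quadratic approximation.* Fix a $C^2$ function $\chi$ on $\mathbb R$, with bounded second derivative, that equals $1/z$ for $z\ge1/2$. Put $W=G\chi(Z)$. By Chebyshev's inequality, $\Pr\{W\ne T\}\le4\|Z-1\|^2\le C\eta^2$, so it suffices to treat $W$.

Lemma 2(i) and Equation 10 give $\|Z-1\|_{1,16}\le C\eta$ and
$$\|Z-1-Z_1\|_{1,16}+\|G-D-G_2\|_{1,16}\le C\eta^2.$$
We have $\chi(z)=2-z+\omega(z)$, where $|\omega(z)|\le C(z-1)^2$ and $|\omega'(z)|\le C|z-1|$. Hence $\|\chi(Z)-1+Z_1\|_{1,8}\le C\eta^2$. Multiplying by $G$ gives
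$$\|W-(D+G_2-DZ_1)\|_{1,4}\le C\eta^2,\qquad\|W-D\|_{1,4}\le C\eta.\tag{12}$$
Together with Lemma 2, this shows that every linear form $U$ satisfies
$$\|\Gamma(U,W)-\mathbb E[UD]\|\le C\eta\|U\|.\tag{13}$$

We need three further estimates, with errors measured in $L^2$:
$$\Gamma(D)=1+L+O(\eta^2),\qquad\Gamma(D,Z_1)=-\beta+O(\eta^2),\qquad\Gamma(D,G_2)=K+O(\eta^2).\tag{14}$$
Here $L$ is the first sum in Equation 5 for $U=U'=D$, a linear form with $\|L\|\le C\eta$. The first two estimates follow from Lemma 2(ii). For the third, apply Lemma 2(ii) to row $j$ with the other rows held fixed. The $j$th summand of $\Gamma(D,G_2)$ then differs from $u_j\cdot\nabla_jG_2$ by at most $Ca^{-1/2}\|D_j\|\,\|\nabla_jG_2\cdot\Delta_j\|$ in $L^2$. Summing with Equation 3 gives the claim. Finally, Equation 4 gives
$$\mathbb ED^3=2\,\mathbb E[D\,\Gamma(D)]=2\,\mathbb E[DL]+O(\eta^2).\tag{15}$$

*Step 4: first-order estimates.* Take $w$ and $\psi$ as in (F3), with $|w(t)|\le1+|t|$. By Equations 4, 12 and 13,
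$$\mathbb Ew(W)-\mathbb Ew(N)=\mathbb E[\psi'(W)\{1-\Gamma(D,W)\}]-\mathbb E[(W-D)\psi(W)]=O(\eta).\tag{16}$$

From now on suppose that $|w|\le1$, so that $\psi$ and $\psi'$ are bounded. Let $U$ be a linear form. Apply Equation 4 to $\mathbb E[UD\psi(W)]$ twice, once with $V=D$ and once with $V=U$. The terms containing $\Gamma(U,D)$ cancel, leaving
$$\mathbb E[U\psi'(W)\,\Gamma(D,W)]=\mathbb E[D\psi'(W)\,\Gamma(U,W)].$$
Use Equation 13 on both sides. Then replace $\mathbb E[D\psi'(W)]$ by $\mathbb E[W\psi'(W)]$, at a cost of $O(\eta)$, and apply Equation 16 to the test function $t\psi'(t)$. The result is
$$\mathbb E[U\psi'(W)]=\mathbb E[UD]\;\mathbb E[N\psi'(N)]+O(\eta\|U\|).\tag{17}$$

*Step 5: the second-order estimate.* By Equations 4 and 12–14, each of the following holds up to $O(\eta^2)$:
$$\begin{aligned}
\mathbb E[D\psi(W)]&=\mathbb E[\psi'(W)\Gamma(D,W)]=\mathbb E[\psi'(W)(1+L+K-Z_1+\beta D)],\\
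\mathbb E[G_2\psi(W)]&=\tfrac12\mathbb E[\psi'(W)\Gamma(G_2,W)]=\tfrac12\mathbb E[\psi'(W)K],\\
\mathbb E[DZ_1\psi(W)]&=\mathbb E[\Gamma(D,Z_1)\psi(W)+Z_1\psi'(W)\Gamma(D,W)]=-\beta\,\mathbb E\psi(W)+\mathbb E[Z_1\psi'(W)].
\end{aligned}$$
By Equation 12, the first line plus the second minus the third equals $\mathbb E[W\psi(W)]+O(\eta^2)$. Hence
$$\mathbb Ew(W)-\mathbb Ew(N)=-\beta\,\mathbb E\psi(W)-\mathbb E[U\psi'(W)]+O(\eta^2),$$
where $U=L+\frac32K-2Z_1+\beta D$. We have $\|U\|\le C\eta$, and Equations 11 and 15 give $\mathbb E[UD]=\kappa/2+O(\eta^2)$. By Equations 16 and 17, the right side equals
$$-\beta\,\mathbb E\psi(N)-\tfrac\kappa2\,\mathbb E[N\psi'(N)]+O(\eta^2).$$
Gaussian integration by parts in Stein's equation gives
$$\mathbb E[Nw(N)]=-\mathbb E\psi(N),\qquad \mathbb E[(N^3-3N)w(N)]=-3\,\mathbb E[N\psi'(N)].$$
Thus $\mathbb Ew(W)$ is within $C\eta^2$ of the integral of $w$ against the corrected density in Equation 7. Continuous functions bounded by 1 determine the total variation norm of a finite signed measure, so Equation 7 follows. □

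**Large Nets:** Lemma 3 gives
$$\varepsilon\le\frac{\log(1/\gamma)}{\sqrt\gamma}\cdot\frac{k\sqrt{\ell b}}{a}.\tag{18}$$
In the framework of [VGH01], where the net and $\mu$ are fixed, we thus have convergence in total variation whenever $b=o(a^2)$.

The net may also grow. Take a flat prior and $m\ge1/p$ independent complete cases, and suppose every event $\{X_v=x,F_v=f\}$ has true probability at least $p$. Each table then has at most $1/p$ entries. By Chernoff's bound, $a\ge mp/2$ with probability at least $1-(n/p)\exp(-mp/8)$. In that case $b\le3m$ and $\gamma\ge p/6$. Simultaneously for all queries, the total variation error is then at most $C_p\,k\sqrt{\ell/m}$ and the coverage error is at most $C_p\,k^2\ell/m$, where $C_p$ depends only on $p$. This allows $n$ to be as large as $\exp(mp/16)$.

**Sparse Tables:** Nearly deterministic relations and rare parent configurations keep $a$ small. The next theorem handles this case, at the price of a stronger dependence on the probability of the evidence. Define the effective sample size
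$$m_*=\min_{v,f}\frac{M_{(v,f)}}{P_\mu(F_v=f)},$$
and let $n_R$ be the number of rows with $M_j<R$.

**Theorem 2** *Suppose that every row total $M_j$ is at least 1. Then for every query and every $R\ge1$,*
$$\sup_t|\Pr\{T\le t\}-\Phi(t)|\le\frac{C}{P_\mu(E=e)\,\sigma\sqrt{m_*}}\Big(\frac1R+\frac{n_R+1}{m_*}\Big)^{1/2}.$$

**Proof.** Order the nodes topologically. For a function $g$, define
$$g_v=P_\mu(g\mid X_{\le v})-P_\mu(g\mid X_{<v}),\qquad\tilde g_v(x_{<v})=\sum_x\Delta_{(v,f_v)x}\,g_v(x_{<v},x).$$
By Equation 1,
$$\Omega(g):=\sum_v\mathbb E\,P_\mu\tilde g_v^2=\sum_vP_\mu\frac{g_v^2}{M_{(v,F_v)}+1}\le\tfrac12P_\mu g^2.$$
The rows of $\mu+z\Delta$ sum to one, so $P_{\mu+z\Delta}\,g=P_\mu g+z\sum_vP_{\mu+z\Delta}\,\tilde g_v$. Hence $[g]_d=\sum_v[\tilde g_v]_{d-1}$, where the $v$th bracket is taken in the tables before $v$, with table $v$ held fixed. These summands are martingale differences, and so are orthogonal.

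For $d=1$, the $v$th summand is the sum over $f$ of the independent mean-zero variables $P_\mu(\tilde g_v1_{F_v=f})$. By Cauchy–Schwarz, each has variance at most $P_\mu(F_v=f)\,P_\mu(g_v^21_{F_v=f})/M_{(v,f)}$. This proves the case $d=1$ of the first of the bounds
$$\|[g]_d\|^2\le2^{1-d}P_\mu g^2/m_*,\qquad\|[g]_{d+1}\|^2\le2^{1-d}\,\Omega(g)/m_*\qquad(d\ge1).\tag{19}$$
The first bound, applied to each $\tilde g_v$, gives the second. The second gives the first for $d+1$. So both hold for all $d$.

Now suppose that $|g|\le2$ and $\sigma_g=\|[g]_1\|>0$. Separating the rows with $M_j<R$ gives $\Omega(g)\le4/R+16n_R/m_*$. Write
$$W=(P_\Theta g-P_\mu g)/\sigma_g=U+V,\qquad U=[g]_1/\sigma_g.$$
By Equations 4 and 19, $\|V\|^2\le\mathbb E\Gamma(V)\le C\,\Omega(g)/(m_*\sigma_g^2)$.

The derivative of $P_\theta g$ with respect to $\theta_{(v,f)x}$ at $\mu$ is $P_\mu(F_v=f)\,P_\mu(g\mid X_v=x,F_v=f)$. So the centered coefficients of $U_j$, and also $|U_j|$ itself, are bounded by $4M_j/(m_*\sigma_g)$. The rows contribute independent mean-zero terms to the sums in Equation 5, and therefore $\|\Gamma(U)-1\|\le8/(m_*\sigma_g)$. For $|w|\le1$ in (F3),
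$$\mathbb Ew(W)-\mathbb Ew(N)=\mathbb E[\psi'(W)\{1-\Gamma(U)-\Gamma(U,V)\}]-\mathbb E[V\psi(W)].$$
Let $\pi=P_\mu(E=e)$, and let $\eta$ be the bound in the theorem without its constant. The estimates above show that $W$ is within $C\eta\,\pi\sigma/\sigma_g$ of $N$ in total variation.

Apply this to $g^t=1_{E=e}(1_{H=h}-\hat q-t\sigma)$. We have
$$\{T\le t\}=\{P_\Theta g^t\le0\},\qquad P_\mu g^t=-t\pi\sigma,\qquad\sigma_{g^0}=\pi\sigma.$$
By Equation 19, both $\pi\sigma$ and $\|[1_{E=e}]_1\|$ are at most $\sqrt{\pi/m_*}$. Consequently $\sigma\le(\pi m_*)^{-1/2}\le1/(\pi\sigma m_*)\le\eta$. For $|t|\le1/(2\eta)$, it follows that $|g^t|\le2$ and $|\sigma_{g^t}/(\pi\sigma)-1|\le|t|\eta\le1/2$. Hence
$$\Pr\{T\le t\}=\Phi(t\pi\sigma/\sigma_{g^t})+O(\eta)=\Phi(t)+O(\eta),$$
because $t^2\varphi(2t/3)$ is bounded. Larger $|t|$ are covered by monotonicity, since $\Phi(-1/(2\eta))\le C\eta$. □

Suppose, as in the examples of [HAGH09], that $\alpha_{(v,f)x}=mP_\mu(X_v=x,F_v=f)$, and that all row totals are at least 1. Then $m_*=m$ and $b\le2m$. By Lemma 3, $P_\mu(E=e)\,\sigma\sqrt m$ is bounded below in terms of $k$ and $\gamma$ alone. So if $k$ and $1/\gamma$ are bounded and $m\to\infty$, then $T$ is asymptotically standard normal along *any* sequence of nets with $n_R=o(m)$ for each fixed $R$. This includes all such nets with $o(m)$ rows, however small the entries in the unnamed tables are.

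**Computational Issues:** All derivatives of $q$, and all the marginals needed for $m_*$, are available at the same order of cost as one variable elimination pass over the net [Dar00, VGH01]. This gives $\sigma$, $s$, $\varepsilon$ and the centered coefficients $\lambda_j$ of $D$. Then $u_{jx}=\mu_{jx}\lambda_{jx}/(M_j+1)$, and Equation 1 gives $\mathbb ED^3$. One more pass for each of $A_0$ and $A_1$, using the tables $\mu+tu$ and arithmetic modulo $t^3$, gives $\beta$ and $\kappa$. The correction in Equation 7 therefore increases the cost only by a constant factor. Nodes that are neither named in the query nor ancestors of named nodes can be deleted first, which can only increase $a$.

## 4 Worst-Case Study

### 4.1 Results for the Parity Network

All variables in this net take values $\pm1$. There are two roots $X_1,X_2$, each with mean $y\in[0,1/2]$ under $P_\mu$. Each root has $J\ge1$ evidence children, all of whose rows have mean $(\frac12,\frac12)$. The hypothesis variable $H$ is a child of both roots, with
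$$P_\mu(H=1\mid x_1,x_2)=\tfrac12+\tfrac14x_1x_2.$$
The counts are $m'P_\mu(X_v=x,F_v=f)$ in the table of $H$, and $mP_\mu(X_v=x,F_v=f)$ elsewhere. The query asks for the probability of $H=1$ given that all $2J$ evidence variables equal 1. We assume $J\le m\le m'$. Then $a\asymp m$, $s\asymp k\asymp J$ and $\tau\asymp\sigma$.

**Theorem 3** *(i) There is an absolute $y_0>0$ such that, if $\sqrt{m/(Jm')}\le y\le y_0$, then $\tau\asymp y\sqrt{J/m}$ and*
$$\sup_t|\Pr\{T\le t\}-\Phi(t)|\ge c\varepsilon-C\varepsilon^2.$$

*(ii) If $y=0$, then $\varepsilon\asymp J\sqrt{m'}/m$. For each $\delta\in(0,1)$ there are $c_\delta>0$ and $J_\delta$ such that, whenever $J\ge J_\delta$,*
$$\Pr\{|Q-\hat q|\le z_{\delta/2}\,\sigma\}\le1-\delta-c_\delta\min\{1,\varepsilon^2\}.$$

**Proof.** Given $\Theta$ and the evidence, the roots are independent, with means $Y_i=\tanh(\Lambda_i/2)$. Here $\Lambda_i$ is the log-odds in the row of $X_i$ plus the log-likelihood ratios of its $J$ evidence children. Let $\xi_x$ be the deviation from its mean of the entry for $H=1$ in row $x=(x_1,x_2)$. Then
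$$Q=\tfrac12+\tfrac14Y_1Y_2+\sum_xp_x\xi_x,\qquad p_x=\tfrac14(1+x_1Y_1)(1+x_2Y_2).\tag{20}$$
The linearization of $Y_i$ has variance $\nu^2\asymp J/m$, and $\|\xi_x\|^2\asymp1/m'$. Hence $\sigma^2\asymp y^2\nu^2+1/m'$ and $\varepsilon\asymp\nu^2/\sigma$. This gives the stated orders of $\tau$ and $\varepsilon$.

(i) Here $1/\sqrt{m'}\le Cy\nu$ and $\sigma\asymp y\nu$. Let dots denote derivatives along $\mu+tu$ at $t=0$. The first derivative of any function is the covariance of its linearization with $D$. Thus
$$\dot Y_i=\frac{y\nu^2}{4\sigma}\asymp\nu,\qquad|\dot\Lambda_i|+|\dot p_x|\le C\nu,\qquad|\dot\xi_x|\le Cy\nu.$$
Each $\Lambda_i$ is a signed sum of logarithms of distinct entries whose means are at least $1/4$. Since $|u_{jx}|\le C\|D_j\|/\sqrt m$, we get $|\ddot\Lambda_i|\le C/m$, and hence $|\ddot Y_i|\le C\nu^2$. Equation 20 now gives
$$\ddot q=\tfrac12\dot Y_1\dot Y_2+\tfrac y4(\ddot Y_1+\ddot Y_2)+2\sum_x\dot p_x\dot\xi_x\ge(c-Cy)\nu^2.$$
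Also $|\mathbb ED^3|\le2a^{-1/2}\le C\nu\le Cy\nu^2/\sigma$. So $\kappa\ge c\varepsilon$ if $y_0$ is small enough. By Equation 7,
$$\Pr\{T\le t\}-\Phi(t)=-\varphi(t)\{\beta+\kappa(t^2-1)/6\}+O(\varepsilon^2).$$
At $t=0$ or at $t=1$, the main term has absolute value at least $c\kappa$.

(ii) In this part, constants may depend on $\delta$. Each $\Lambda_i$ is a sum of $J+1$ independent symmetric variables. One is the logit of a Beta$(m/2,m/2)$ variable. Each of the others is the difference of the logarithms of two independent Beta$(m/4,m/4)$ variables. By the polygamma formulas for their cumulants, all have variance $\asymp1/m$ and fourth moment $O(m^{-2})$. The Paley–Zygmund inequality gives $\Pr\{|\Lambda_i|\ge c\sqrt{J/m}\}\ge c$. Since $J\le m$, the same holds for $Y_i$. By independence, $S=Y_1Y_2/(4\sigma)$ satisfies
$$\mathbb E\min\{1,S^2\}\ge c\min\{1,\varepsilon^2\}.\tag{21}$$

Condition on $Y_1,Y_2$. The four $\xi_x$ have equal variances. So $T=S+rU$, where $U$ is a linear form of norm 1 in the rows of $H$, and $r^2=4\sum_xp_x^2\in[1,4]$. Put $z=z_{\delta/2}$ and $I=[(-z-S)/r,\,(z-S)/r]$. Steps 2–5 of the proof of Theorem 1 apply to these four rows, with $G=U$, $Z=1$ and $\eta=4/\sqrt{m'}$. They give
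$$\Pr\{|T|\le z\mid Y_1,Y_2\}\le\int_I\varphi+\frac C{\sqrt{m'}}\Big|\int_I(t^3-3t)\varphi(t)\,dt\Big|+\frac C{m'}.$$

The normal probability of an interval of half-width $z/r\in[z/2,z]$ decreases strictly as its center moves away from zero, and has negative second derivative at zero. By compactness, the first integral is at most $1-\delta-c\min\{1,S^2\}$. The second integrand is odd, so that integral is $O(\min\{1,|S|\})$. Absorb its contribution using the arithmetic–geometric mean inequality, and then average using Equation 21. We obtain
$$\Pr\{|T|\le z\}\le1-\delta-c\min\{1,\varepsilon^2\}+C/m'.$$
Finally, $J\le m\le m'$ implies $\min\{1,\varepsilon^2\}\ge cJ/m'$. So the last term can be absorbed when $J$ is large enough. □

### 4.2 Results for a Sparse Network

Fix an integer $R\ge1$, and let $m\to\infty$ through multiples of $R$. Take a root with $m/R$ values, each with count $R$. Give it a binary child $H$ with counts $(R/2,R/2)$ in every row. The joint distribution is then Dirichlet, so $Q=P_\Theta(H=1)$ is Beta$(m/2,m/2)$, with variance $1/(4(m+1))$. Equation 1 gives $\sigma^2=R/(4m(R+1))$. Hence $T$ tends to a normal variable with variance $1+1/R$. The allowance of $o(m)$ small rows after Theorem 2 therefore cannot be relaxed to $O(m)$.

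### 4.3 Discussion

By Equation 9, $\tau$ never exceeds a constant times $\sqrt{s/a}$. Theorem 3(i) covers every order of magnitude up to that limit, so Equation 6 has the right joint dependence on $s$, $a$ and $\tau$ when $\varepsilon$ is small. Theorem 3(ii) shows that the rate $\varepsilon^2$ in Equations 7 and 8 is optimal. Two special cases deserve mention.

- With $m'=m$, all tables have the same sample size and the coverage error has order $\min\{1,k^2/m\}$. So for one hypothesis variable and counts of order $m$, the error-bars are asymptotically valid uniformly over nets if and only if $k=o(\sqrt m)$.
- With $J\ge J_\delta$ fixed, $y=0$ and $m'=m^2$, the net and its positive means are fixed, $\mathbb EQ=\hat q$, and all counts tend to infinity. Yet the coverage stays bounded away from $1-\delta$. Theorem 1 of [VGH01] thus needs a balance condition, and $b=o(a^2)$ cannot be weakened to $b=O(a^2)$. The proportional growth that those authors had in mind satisfies this condition.

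The experiments of [VGH01] found that the number of variables assigned in a query affected accuracy more than the other factors tested, including the network structure. Our bounds agree with that observation, although the sample sizes in those experiments are too small for a quantitative comparison.

## 5 Related Work

Delta-method error-bars for belief nets go back to Kleiter [Kle96] and [VGH01]. The journal version [VSGH08] adds a Beta approximation, and Hooper [Hoo08] studies when the response is exactly Beta. The closest quantitative results we know are those of Hooper et al. [HAGH09]. For a fixed net with counts proportional to $m$, they show that $\hat q$ has bias $O(1/m)$ and that $\sigma^2$ has relative error $O(1/m)$, and they improve these moment approximations. Their constants depend on the net, the means and the query. Our results concern the whole distribution and have absolute constants.

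Other work treats smooth statistics and posteriors in general, through asymptotic expansions [Joh70, BG78], Berry–Esseen bounds for the Delta method [PM16], or Stein's method [Ros26]. For a fixed net, the orders $m^{-1/2}$ and $m^{-1}$ are the ones this theory leads one to expect. Uniformity over nets requires control of the nonlinear terms in the query, which Lemma 1 and Equation 19 provide. Belomestny et al. [BMN+23] give dimension-free Gaussian-type bounds for a linear function of a single Dirichlet vector. Their bounds are more precise than ours in the far tails, but do not cover products or ratios across rows.

Several of our techniques are adapted from elsewhere. The induction in Lemma 1 follows the tensorization proof of Bonami's inequality [Bon70], extended here from product measures to belief nets. Step 1 of Theorem 1 follows the derivation of the level-$d$ inequalities for Boolean functions [KKL88, OD14]. Lemma 2(i) is a version of the moment comparison for multilinear polynomials in [MOO10]. Related node-by-node arguments for belief nets appear in work on data processing inequalities [PW15] and Fourier bases [HK25].

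Equation 4 is the Wright–Fisher integration by parts formula; see [GRR17]. Combining such a formula with Stein's equation is the approach of Nourdin and Peccati [NP09]. Stein's method has been used to obtain Edgeworth expansions for independent sums [FL22] and on Wiener chaos [MPS25, Man26]. Steps 3–5 carry out this program for a ratio of Dirichlet polynomials of unbounded degree.

## 6 Conclusion

**Further Extensions:** We have not evaluated the absolute constants, so $\varepsilon$ indicates the order of the error but does not certify a numerical value. We also do not know whether the factor $\sqrt\ell$ in Equation 18 is needed in the resulting error bounds when there are many hypothesis variables. Our statements concern posterior probability under independent Dirichlet rows. Frequentist coverage in very large nets, and posteriors from incomplete data, require further arguments.

**Contributions:** We replaced the fixed-net limit theorem for belief net responses with a finite-sample total variation bound that holds for every net and query. The bound depends on the surprisal of the query and does not involve the size of the net. We showed that the standard error-bars are accurate to second order, gave an inexpensive correction with the same accuracy for all sets, and proved that both rates are optimal. We also established normality for sparse tables, where the smallest count does not grow.

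## References

[BG78] R. Bhattacharya and J. Ghosh. On the validity of the formal Edgeworth expansion. *Annals of Statistics*, 6, 1978.

[BGVV14] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[BMN+23] D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.

[Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

[CGS11] L. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[Dar00] A. Darwiche. A differential approach to inference in Bayesian networks. In *UAI*, 2000.

[FL22] X. Fang and S.-H. Liu. Edgeworth expansion by Stein's method. arXiv:2211.04174, 2022.

[GRR17] H. Gan, A. Röllin, and N. Ross. Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Advances in Applied Probability*, 49, 2017.

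[HAGH09] P. Hooper, Y. Abbasi-Yadkori, R. Greiner, and B. Hoehn. Improved mean and variance approximations for belief net responses via network doubling. In *UAI*, 2009. arXiv:1205.2642.

[HK25] M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

[Hoo08] P. Hooper. Exact distribution theory for belief net responses. *Bayesian Analysis*, 3:615–624, 2008.

[Joh70] R. Johnson. Asymptotic expansions associated with posterior distributions. *Annals of Mathematical Statistics*, 41, 1970.

[KKL88] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

[Kle96] G. Kleiter. Propagating imprecise probabilities in Bayesian networks. *Artificial Intelligence*, 88, 1996.

[Man26] P. Mansanarez. Edgeworth expansion on sums of Wiener chaos. arXiv:2611.19528, 2026.

[MOO10] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171, 2010.

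[MPS25] P. Mansanarez, G. Poly, and Y. Swan. Edgeworth expansion on Wiener chaos. arXiv:2510.14002, 2025.

[NP09] I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probability Theory and Related Fields*, 145, 2009.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PM16] I. Pinelis and R. Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electronic Journal of Statistics*, 10, 2016.

[PW15] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

[Ros26] P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

[RX16] É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Annals of Probability*, 44:867–882, 2016.

[VGH01] T. Van Allen, R. Greiner, and P. Hooper. Bayesian error-bars for belief net inference. In *UAI*, 2001. arXiv:1301.2313.

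[VSGH08] T. Van Allen, A. Singh, R. Greiner, and P. Hooper. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence*, 172, 2008.
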